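# Fluctuations of Graph Convolutional Neural Networks through the lens of a single node degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the output error of a Graph Convolutional Neural Network (GCN) can fluctuate around its mean when edges are inserted and deleted independently at random. Let $\nu$ be the largest variance of a node degree. We prove that every statistic that is 1-Lipschitz in the spectral norm of the Laplacian obeys Bennett's inequality for that single degree, up to a lower-order term. The bound needs no convexity or eigenvalue gap, and it does not depend on the number of nodes. As $\nu\to\infty$, the largest variance of such a statistic is $(1+o(1))\nu$, and degree thresholds asymptotically solve the associated isoperimetric problem. For the adjacency matrix, the largest variance has order $\sqrt\nu$. We derive tail bounds for GCNs assuming only a Lipschitz frequency response and a Lipschitz nonlinearity. Finally, we give examples showing that the rates are tight.

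## 1. Introduction

A GCN is often run on a graph that differs from its nominal one by a few missing or spurious edges. Stability theory bounds the resulting change in the output, either in the worst case or on average. A deployed network, however, meets one realization of the errors, so it also matters whether that realization is close to the average.

Testa, Battiloro, Sardellitti and Barbarossa [1], building on [2], address this point with a Hoeffding-like inequality. Their statement assumes the hypotheses of [8, Th. 3.4], which include separate convexity in the edge variables. Neither the filter nor the nonlinearity is designed to provide it. This suggests a question: *does stability alone force concentration, and which stable statistic fluctuates the most?*

**Related works.** Deterministic stability bounds appear in [3, 4]. Expected bounds are given for random edges in [1, 5, 6] and for random signals in [7]. For fluctuations, three general tools are available.

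- Talagrand's inequality [9] is dimension-free but requires convexity. It has been adapted to particular nonconvex statistics, such as interior eigenvalues [10, 11].
- Matrix Bernstein inequalities [12], applied to GCNs in [13], cover all spectrally Lipschitz statistics. They give deviations of order $\sqrt{\nu\log N}+\log N$ on $N$ nodes.
- Bounded differences [14], applied to the matchings of an edge coloring, give order $\sqrt k$ if each node meets at most $k$ uncertain pairs. This is the right order for probabilities near $1/2$, but it does not improve for rare perturbations.

If every pair flips with probability $1/N$, the last two tools give $\log N$ and $\sqrt N$. We show that the truth is $O(1)$.

**Contribution.** We show that conditioning the random graph on an event of moderate probability can be undone by editing a matching and a number of further edges that is bounded independently of $N$ (Theorem 1). This yields concentration without convexity for all stable statistics (Theorem 2) and for GCNs (Theorem 3), together with an asymptotically exact isoperimetric inequality (Theorem 4). To our knowledge, these results are new. The coupling we analyze, and the passage from couplings to tails, are due to Marton [15], [16, Ch. 8]. The filter estimates follow Aleksandrov and Peller [17]. Theorem 4 is in the spirit of the product isoperimetry of [18, 19].

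## 2. Random Perturbations of the Graph Laplacian

Consider a simple graph with Laplacian $\mathbf L$ and a nonempty set $\mathcal E_p$ of uncertain node pairs. For $m=\{v,w\}\in\mathcal E_p$, let $\mathbf a_m=\mathbf e_v-\mathbf e_w$. Set $\phi_m=-1$ if $m$ is an edge and $\phi_m=1$ otherwise. A configuration $z\in\Omega=\{0,1\}^{\mathcal E_p}$ defines a graph with adjacency matrix $\mathbf A_z$ and Laplacian
$$\mathbf L_z=\mathbf L+\sum_m z_m\phi_m\mathbf a_m\mathbf a_m^T .$$
Under the law $P$, the $z_m$ are independent Bernoulli variables with parameters $p_m\in(0,1)$. The largest variance of a degree is
$$\nu=\max_v\sum_{m\ni v}p_m(1-p_m).$$
Theorems 1–3 remain valid if $\nu$ is replaced by an upper bound. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c$ for absolute constants that may change from line to line.

The *edit graph* of $z$ and $z'$ consists of the pairs on which they differ. Let $\mathbf W$ be its adjacency matrix and $\mathbf d=(d_v)$ its degree vector, and put
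$$\rho(z,z')=\|\mathbf d\|_\infty+\|\mathbf W\|,\qquad S(z,z')=\Big(\sum_v d_v(d_v-1)\Big)^{1/2}.$$
Note that $S$ vanishes on a matching of any size.

**Lemma 1.** The function $\rho$ is a metric, $\|\mathbf A_z-\mathbf A_{z'}\|\le\|\mathbf W\|$, and $\|\mathbf L_z-\mathbf L_{z'}\|\le\rho(z,z')$. Moreover, some $z''$ differs from $z$ on a matching and satisfies
$$\|\mathbf L_{z''}-\mathbf L_z\|\le2,\qquad \|\mathbf L_{z'}-\mathbf L_{z''}\|_F\le\sqrt5\,S(z,z').\tag{1}$$

*Proof.* The first claims hold because a nonnegative matrix has spectral norm at least that of any matrix it dominates entrywise in absolute value.

Obtain $z''$ from $z$ by flipping the isolated edges of the edit graph. Their vectors $\mathbf a_m$ are orthogonal, which gives the first bound in (1). If $k$ edits remain, they contribute at most $S^2+2k$ to the squared Frobenius norm on the diagonal, and $2k$ off it. Finally, summing over the edits gives $S^2=\sum_{\{v,w\}}(d_v+d_w-2)\ge k$. ∎

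Bennett's inequality says that a degree exceeds its mean by more than
$$\beta(u)=\inf_{\theta>0}\frac{u+\nu(e^\theta-1-\theta)}{\theta}\le\sqrt{2\nu u}+\frac u3$$
with probability at most $e^{-u}$ [16, Ch. 2]. The function $\beta$ is nondecreasing and concave, with $\beta(0)=0$. Replacing $\theta$ by $s\theta$ gives
$$\beta(s^2u)\le s\,\beta(u),\qquad 0\le s\le1.\tag{2}$$
We also use
$$R(u)=\sqrt2\,\beta(u)+2\sqrt u,\qquad r(u)=\sqrt{1+2R(u)+4u}.$$
In particular, $r(u)\le c\,(1+(\nu u)^{1/4}+\sqrt u)$.

## 3. Graph Convolutional Neural Networks

A layer with frequency response $h$ and pointwise nonlinearity $\sigma$ maps $\mathbf x$ to $\sigma(h(\mathbf L)\mathbf x)$. For any nonempty set $\mathcal X$ of unit signals, define
$$\mathbb D(z)=\sup_{\mathbf x\in\mathcal X}\big\|\sigma(h(\mathbf L_z)\mathbf x)-\sigma(h(\mathbf L)\mathbf x)\big\|.$$
A singleton $\mathcal X$ gives the distance studied in [1]. The whole sphere allows the input to be chosen after the perturbation. We keep two assumptions of [1]:

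**H1. (Lipschitz filter)** The function $h$ is $C_L$-Lipschitz.

**H2. (Lipschitz nonlinearity)** The function $\sigma$ is $C_\sigma$-Lipschitz.

Only the values of $h$ on an interval containing all the spectra matter, so polynomial filters are included. We do not assume that few edges are perturbed.

**Lemma 2.** Assume H1, and let $\mathbf M,\mathbf E$ be symmetric. Then
$$\|h(\mathbf M+\mathbf E)-h(\mathbf M)\|_F\le C_L\|\mathbf E\|_F.\tag{3}$$
There is also a linear map $\mathcal T_{\mathbf M}$, with $\|\mathcal T_{\mathbf M}(\mathbf E)\|_F\le C_L\|\mathbf E\|_F$ for all $\mathbf E$, such that for $\|\mathbf E\|\le2$,
$$\|h(\mathbf M+\mathbf E)-h(\mathbf M)\|\le c\,C_L\log(2+\|\mathbf M\|),\tag{4}$$
$$\|h(\mathbf M+\mathbf E)-h(\mathbf M)-\mathcal T_{\mathbf M}(\mathbf E)\|\le c\,C_L.\tag{5}$$

*Proof.* Use an eigenbasis of $\mathbf M+\mathbf E$ on the left and one of $\mathbf M$ on the right. Each entry of $h(\mathbf M+\mathbf E)-h(\mathbf M)$ is then the corresponding entry of $\mathbf E$ times a difference quotient of $h$. This proves (3).

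We use Bernstein's classical inequality: an entire function $g$ of exponential type at most $s$, bounded on $\mathbb R$, satisfies $\|g^{(k)}\|_\infty\le s^k\|g\|_\infty$ there. By the Taylor series of $g$, the map $t\mapsto g(\mathbf M+t\mathbf E)$ has type at most $s\|\mathbf E\|$. Its norm is at most $\|g\|_\infty$ for real $t$. Applying the inequality to its matrix coefficients gives
$$\|\partial_t^k g(\mathbf M+t\mathbf E)\|\le(s\|\mathbf E\|)^k\|g\|_\infty .\tag{6}$$

Let $\Lambda=\|\mathbf M\|+2$. For (4) and (5), we may assume that $h(0)=0$ and that $h$ is constant on each side of $[-\Lambda,\Lambda]$. Thus $|h|\le C_L\Lambda$. Let $J$ be the probability density proportional to $(\sin(s/4)/s)^4$, and set $h_j(\lambda)=\int h(\lambda-2^js)J(s)\,ds$. Then $h_j$ is $C_L$-Lipschitz, has type at most $2^{-j}$, and satisfies $\|h-h_j\|_\infty\le cC_L2^j$.

Apply (6) to each term of $h_0=\sum_{0\le j<n}(h_j-h_{j+1})+h_n$, with $n=\lceil\log_2\Lambda\rceil$. For $\|\mathbf E\|\le2$, the first derivative of $h_0(\mathbf M+t\mathbf E)$ has norm at most $cC_L(n+1)$, and the second has norm at most $cC_L$. Define $\mathcal T_{\mathbf M}(\mathbf E)$ as the first derivative at $t=0$. Its Frobenius bound follows from (3) for $h_0$. Taylor's formula and $\|h-h_0\|_\infty\le cC_L$ give (4) and (5). ∎

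## 4. Coupling Bound

**Theorem 1.** Let $Q$ be a law on $\Omega$ with relative entropy $\mathrm{KL}(Q\|P)\le u$. There is a coupling of $Y\sim Q$ and $Z\sim P$ whose edit graph satisfies
$$\mathbb E\,S\le R(u),\qquad \mathbb E\|\mathbf W\|\le r(u),\qquad \mathbb E\,\rho\le\beta(u)+3r(u),\tag{7}$$
$$\mathbb E\big\|\mathbb E[\mathbf d\mid Y]\big\|\le R(u),\qquad \mathbb E\big\|\mathbb E[\mathbf d\mid Z]\big\|\le R(u).\tag{8}$$

*Proof.* **Step 1: Marton's coupling.** Order the pairs, draw $Y\sim Q$, and put $q_m=Q(Y_m=1\mid Y_1,\dots,Y_{m-1})$. Define
$$\alpha_m=\Big(1-\frac{p_m}{q_m}\Big)_+\ \text{ if }Y_m=1,\qquad \alpha_m=\Big(1-\frac{1-p_m}{1-q_m}\Big)_+\ \text{ if }Y_m=0.$$
Take uniform variables $U_m$ on $[0,1]$, independent of each other and of $Y$. Let $I_m=\mathbf 1\{U_m<\alpha_m\}$, and obtain $Z_m$ by flipping $Y_m$ when $I_m=1$.

With $\mathcal F_m$ generated by $(Y_j,U_j)_{j\le m}$, we have
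$$\Pr(Z_m=1\mid\mathcal F_{m-1})=q_m-(q_m-p_m)_++(p_m-q_m)_+=p_m .$$
Hence $Z\sim P$. Given the whole of $Y$, the edits $I_m$ are independent with means $\alpha_m$.

Let $k_m$ be the relative entropy of Bernoulli$(q_m)$ with respect to Bernoulli$(p_m)$, and let $K=\sum_mk_m$. The chain rule gives $\mathbb EK\le u$. If $q_m\ge p_m$, then
$$k_m=\int_{p_m}^{q_m}\frac{q_m-s}{s(1-s)}\,ds\ge\frac{(q_m-p_m)^2}{2\min(q_m,1-p_m)},\tag{9}$$
while the conditional second moment of $\alpha_m$ is $(q_m-p_m)^2/q_m$. The case $q_m<p_m$ follows by exchanging 0 and 1. Therefore
$$\mathbb E[\alpha_m\mid\mathcal F_{m-1}]=|q_m-p_m|,\qquad \mathbb E[\alpha_m^2\mid\mathcal F_{m-1}]\le2k_m.\tag{10}$$

**Step 2: the conditional mean degrees are square summable.** Put
$$\mu_v=\mathbb E[d_v\mid Y]=\sum_{m\ni v}\alpha_m,\qquad b_v=\sum_{m\ni v}|q_m-p_m|,\qquad K_v=\sum_{m\ni v}k_m.$$
The variational formula for entropy and Bennett's bound on the moment generating function give, for every $\theta>0$,
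$$\theta|q_m-p_m|\le k_m+p_m(1-p_m)(e^\theta-1-\theta).$$
Summing over $m\ni v$ and optimizing yields $b_v\le\beta(K_v)$. Since $K_v\le K$ and $\sum_vK_v=2K$, inequality (2) implies
$$\|\mathbf b\|_\infty\le\beta(K),\qquad\|\mathbf b\|\le\sqrt2\,\beta(K).$$
By (10), each $\mu_v-b_v$ is a sum of martingale differences. Thus $\mathbb E\|\boldsymbol\mu-\mathbf b\|^2\le2\sum_m\mathbb E\alpha_m^2\le4u$. Concavity of $\beta$ now gives
$$\mathbb E\|\boldsymbol\mu\|_\infty\le\beta(u)+2\sqrt u,\qquad\mathbb E\|\boldsymbol\mu\|\le R(u).\tag{11}$$
This proves the first part of (8).

For the second, set $\alpha'_m=\mathbb E[I_m\mid\mathcal F_{m-1},Z_m]$. If $q_m\ge p_m$, this equals $\mathbf 1\{Z_m=0\}(q_m-p_m)/(1-p_m)$. By (9) and symmetry, $\alpha'_m$ also satisfies (10), so its node sums $\boldsymbol\mu'$ satisfy (11). The variables $(Z_j)_{j>m}$ are independent of $\mathcal F_m$, and hence $\mathbb E[I_m\mid Z]=\mathbb E[\alpha'_m\mid Z]$. Thus $\mathbb E[\mathbf d\mid Z]=\mathbb E[\boldsymbol\mu'\mid Z]$, and Jensen's inequality completes (8).

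**Step 3: edits rarely meet.** Conditional independence gives $\mathbb E[d_v(d_v-1)\mid Y]\le\mu_v^2$. Consequently
$$\mathbb E[S^2\mid Y]\le\|\boldsymbol\mu\|^2,\tag{12}$$
and $\mathbb ES\le R(u)$ follows from (11).

**Step 4: the spectral norm.** Write $\mathbf W^2=\operatorname{diag}(\mathbf d)+\mathbf O$. For $v\ne w$, the entry $O_{vw}$ counts common neighbors. Given $Y$, it is a sum of independent Bernoulli variables, so its variance is at most its mean. Since $\sum_{v\ne w}O_{vw}=S^2$, (12) gives
$$\mathbb E\big[\|\mathbf O-\mathbb E[\mathbf O\mid Y]\|_F^2\,\big|\,Y\big]\le\|\boldsymbol\mu\|^2.$$
The matrix $\mathbb E[\mathbf O\mid Y]$ is the off-diagonal part of $(\mathbb E[\mathbf W\mid Y])^2$. Its Frobenius norm is therefore at most $\|\mathbb E[\mathbf W\mid Y]\|_F^2=2\sum_m\alpha_m^2$. Also $\|\mathbf d\|_\infty\le1+S$. Adding the three contributions,
$$\mathbb E\|\mathbf W\|^2\le R(u)+4u+1+R(u)=r(u)^2.$$

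**Step 5: the maximum degree.** Let $X_v=d_v-\mu_v$ and $s_m=\alpha_m(1-\alpha_m)$. Given $Y$, the second, third and fourth cumulants of $I_m$ are $s_m$, $s_m(1-2\alpha_m)$ and $s_m(1-6s_m)$. Hence
$$\mathbb E[X_v^2(X_v-1)^2\mid Y]=3\Big(\sum_{m\ni v}s_m\Big)^2+\sum_{m\ni v}\alpha_m^2(1-\alpha_m)(6\alpha_m-2)\le4\mu_v^2 .$$
Using $(X_v-1)_+^4\le X_v^2(X_v-1)^2$ and summing over $v$, we get
$$\mathbb E[\max_vX_v\mid Y]\le1+\sqrt{2\|\boldsymbol\mu\|}.$$
By (11) and Cauchy–Schwarz,
$$\mathbb E\|\mathbf d\|_\infty\le\beta(u)+2\sqrt u+1+\sqrt{2R(u)}\le\beta(u)+\sqrt3\,r(u).$$
Together with Step 4, this proves (7). ∎

**Remarks.** The total number of edits may grow with $N$. However, two edits meet at $v$ with conditional probability at most $\mu_v^2$, and Step 2 makes these numbers summable. This replaces the union bound over nodes.

## 5. Concentration Bounds under Random Graph Perturbations

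**Theorem 2.** Let $f:\Omega\to\mathbb R$ and $u>0$. Each of the events $\{f>\mathbb Ef+t\}$ and $\{f<\mathbb Ef-t\}$ has probability at most $e^{-u}$ in the following cases.

1. The function $f$ is 1-Lipschitz for $\rho$, and $t=\beta(u)+3r(u)$. This includes every $f$ with $|f(z)-f(z')|\le\|\mathbf L_z-\mathbf L_{z'}\|$.
2. We have $|f(z)-f(z')|\le\|\mathbf A_z-\mathbf A_{z'}\|$, and $t=r(u)$.
3. We have $|f(z)-f(z')|\le\gamma\|\mathbf L_z-\mathbf L_{z'}\|_F$, flipping a matching changes $f$ by at most $\omega$, and $t=\omega+\sqrt5\,\gamma R(u)$.

Moreover, $\operatorname{Var}f\le\nu+c(1+\nu)^{5/6}$ in case 1, and $\operatorname{Var}f\le c(1+\sqrt\nu)$ in case 2.

*Proof.* In each case, Lemma 1 and (7) give
$$|\mathbb E_Qf-\mathbb E_Pf|\le t\quad\text{whenever }\mathrm{KL}(Q\|P)\le u.\tag{13}$$
If one of the two events had probability above $e^{-u}$, conditioning $P$ on it would give a law $Q$ contradicting (13).

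Integrating the tails proves the variance bound in case 2, and in case 1 for bounded $\nu$. For large $\nu$ in case 1, put $G=(f-\mathbb Ef)/\sqrt\nu$. Then (13) gives $|\mathbb E_QG|\le\sqrt{2u}+\epsilon(1+u)$, with $\epsilon=c\nu^{-1/4}$. For $0<\theta<1/\epsilon$, the variational formula yields
$$\log\mathbb Ee^{\pm\theta G}=\sup_Q\{\pm\theta\,\mathbb E_QG-\mathrm{KL}(Q\|P)\}\le\theta\epsilon+\frac{\theta^2}{2(1-\theta\epsilon)}.$$
Take $\theta=\epsilon^{1/3}$ and use $1+\theta^2\mathbb EG^2/2\le\mathbb E\cosh(\theta G)$. This gives $\mathbb EG^2\le1+c\nu^{-1/6}$. ∎

**Remarks.** Case 1 covers every perturbed Laplacian eigenvalue $\widetilde\lambda_i$ and the largest displacement $\max_i|\widetilde\lambda_i-\lambda_i|$, with no gap assumption. It also covers the local resilience [20] of the graph for any property, since resilience is 1-Lipschitz in $\|\mathbf d\|_\infty$.

Assumption H1 does not bound the Lipschitz constant of a filter in spectral norm [17]. The decomposition (1) confines this loss to an additive term.

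**Theorem 3.** Under H1 and H2, with probability at least $1-2e^{-u}$,
$$|\mathbb D-\mathbb E\mathbb D|\le C_\sigma\big(\omega_h+\sqrt5\,C_LR(u)\big),\tag{14}$$
where
$$\omega_h=\min\big\{2\|h\|_\infty,\ c\,C_L\log(2+\mathbb E\|\mathbf L_z\|)\big\}.$$
If $\sigma$ is the identity, the right side of (14) can be replaced by $C_L(c+6R(u))$.

*Proof.* As before, it suffices to establish (13) for $\mathbb D$. Take the coupling of Theorem 1. By H2,
$$|\mathbb D(Y)-\mathbb D(Z)|\le C_\sigma\|h(\mathbf L_Y)-h(\mathbf L_Z)\|.$$
Use (1) with $z=Z$ and $z'=Y$. By (4) and Jensen's inequality, the matching changes the filter by at most $\omega_h$ in expectation. By (3) and (7), the remaining edits change it by at most $\sqrt5C_LR(u)$ in expectation. This proves (14).

For the last claim, (1), (3) and (5) give
$$\|h(\mathbf L_Z)-h(\mathbf L_Y)-\mathcal T_{\mathbf L_Y}(\mathbf L_Z-\mathbf L_Y)\|\le C_L(c+2\sqrt5\,S).$$
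In row $v$ of $\mathbb E[\mathbf L_Z-\mathbf L_Y\mid Y]$, both the modulus of the diagonal entry and the $\ell_1$ norm of the other entries are at most $\mathbb E[d_v\mid Y]$. This matrix therefore has Frobenius norm at most $\sqrt2\,\|\mathbb E[\mathbf d\mid Y]\|$. By linearity of $\mathcal T_{\mathbf L_Y}$, (7), (8) and $2\sqrt5+\sqrt2<6$,
$$\mathbb E\big\|\mathbb E[h(\mathbf L_Z)\mid Y]-h(\mathbf L_Y)\big\|\le C_L(c+6R(u)).$$
When $\sigma$ is the identity, $\mathbb D(z)$ is a convex 1-Lipschitz function of the matrix $h(\mathbf L_z)$. Jensen's inequality then bounds $\mathbb E\mathbb D(Y)-\mathbb E\mathbb D(Z)$ by the same quantity. Exchanging $Y$ and $Z$, and using the second part of (8), bounds the opposite difference. ∎

**Remarks.** Consider $\ell$ layers whose responses $h^{(j)}$ satisfy H1 and $|h^{(j)}|\le1$, with $C_\sigma\le1$ and $\sigma(0)=0$. Changing one layer at a time gives
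$$|\mathbb D(z)-\mathbb D(z')|\le\sum_j\|h^{(j)}(\mathbf L_z)-h^{(j)}(\mathbf L_{z'})\|.$$
Case 3 of Theorem 2 then applies with $t=\ell\,(2+\sqrt5C_LR(u))$.

We now identify the worst case at every fixed confidence level. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** There is a universal function $\varepsilon=\varepsilon(\nu)$, tending to zero as $\nu\to\infty$, with the following property. For all $A\subseteq\Omega$, $a\in\mathbb R$ and $t\ge0$,
$$P(A)\ge\Phi(a)+\varepsilon\quad\Longrightarrow\quad P\big\{\rho(z,A)\le(1+\varepsilon)t\sqrt\nu\big\}\ge\Phi(a+t)-\varepsilon .$$
In particular, for fixed $t>0$, every $f$ in case 1 of Theorem 2 exceeds its median by more than $t\sqrt\nu$ with probability at most $1-\Phi(t)+o(1)$.

*Proof.* We may assume that $\nu$ is large, since $\varepsilon=1$ makes the statement vacuous.

**Step 1: balanced blocks.** The Beck–Fiala theorem [21] states that if the columns of a real matrix have $\ell_1$ norm at most $s$, they can be signed so that every row sum has modulus at most $2s$. Apply it to the node–pair incidence matrix weighted by $p_m(1-p_m)$, for which $s=1/2$. It splits $\mathcal E_p$ into two parts with degree variances at most $(\nu+1)/2$.

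Let $n$ be a power of two in $[\sqrt\nu,2\sqrt\nu)$. Repeated splitting gives $\Omega=\Omega_1\times\dots\times\Omega_n$, where each block has degree variances at most $\nu/n+1$. Let $w=(1+o(1))\nu/n$ be the corresponding variance bound in case 1 of Theorem 2. Give each block the metric $\delta=\rho/\sqrt w$.

Every 1-Lipschitz function on a block now has variance at most 1. It deviates from its mean by more than $c(1+u)$ with probability at most $2e^{-u}$, so its third absolute central moment is at most $c$. Applying both tails to the distance from a set gives the following fact, with $\tau=c\log n$:

$(*)$ If a subset of a block has probability at least $n^{-2}$, its $\tau$-neighborhood has probability at least $1-n^{-2}$.

**Step 2: induction over blocks.** Give products of blocks the sum of their metrics, and write $A^t$ for the closed $t$-neighborhood of $A$. For a large absolute constant $c_1$, put
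$$s_k=(k+\sqrt n)^{1/2},\qquad e_k=\frac{\tau}{s_0}+\sum_{0\le j<k}\big(c_1s_j^{-3}+n^{-2}\big).$$
We claim that on $\Omega_1\times\dots\times\Omega_k$, for all $a\in\mathbb R$ and $t\ge0$,
$$P(A)\ge\Phi(a)+e_k\quad\Longrightarrow\quad P(A^t)\ge\Phi(a+t/s_k)-e_k.\tag{15}$$
For $k=0$ the space is one point and the claim is trivial. Assume it for $k$, and let $A$ satisfy its hypothesis for $k+1$. If $t\le\tau$, the conclusion follows from $A\subseteq A^t$ and $e_{k+1}\ge\tau/s_0$. So let $t>\tau$.

For $y\in\Omega_{k+1}$, let $A_y$ be the section of $A$ at $y$, and set
$$g(y)=\Phi^{-1}\big((P(A_y)-e_k)_+\big)\in[-\infty,\infty).$$
Let $g^*$ be the largest value of $g$ with $P\{g\ge g^*\}\ge n^{-2}$. Then $P\{g>g^*\}<n^{-2}$. The value $g^*$ is finite, since otherwise $P(A)\le e_k+n^{-2}$. Define
$$\bar g(x)=\max_y\big\{\min(g(y),g^*)-\delta(x,y)/s_k\big\}.$$
This function is finite, is $1/s_k$-Lipschitz, and dominates $\min(g,g^*)$. Hence
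$$P(A)\le\mathbb E\Phi(\bar g)+e_k+n^{-2}.\tag{16}$$

By $(*)$, we have $\bar g(x)\ge g^*-\tau/s_k$ outside a set of probability at most $n^{-2}$. For such $x$, a maximizing $y$ satisfies $\delta(x,y)\le\tau<t$. The section of $A^t$ at $x$ contains $(A_y)^{t-\delta(x,y)}$. Applying (15) to $A_y$ and averaging over $x$ gives
$$P(A^t)\ge\mathbb E\Phi(\bar g+t/s_k)-e_k-n^{-2}.\tag{17}$$

Let $\bar g$ have mean $\eta$ and variance $V\le s_k^{-2}$. As in Lindeberg's method, compare it with a normal variable having the same mean and variance. Since $\Phi'''$ is bounded, Taylor's formula gives, for every real $s$,
$$\Big|\mathbb E\Phi(\bar g+s)-\Phi\Big(\frac{\eta+s}{\sqrt{1+V}}\Big)\Big|\le c_1s_k^{-3}.$$
With $s=0$, (16) implies $a\le\eta/\sqrt{1+V}$. With $s=t/s_k$, (17) and $s_k^2(1+V)\le s_{k+1}^2$ prove (15) for $k+1$.

**Step 3: rescaling.** By the triangle inequality, $\rho$ is at most $\sqrt w$ times the sum metric. Also $s_n\sqrt w=(1+o(1))\sqrt\nu$ and $e_n=O(n^{-1/4}\log n)$. Applying (15) with $k=n$ and radius $ts_n$ proves the main assertion. For the last one, take $A$ to be the set where $f$ is at most its median. ∎

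## 6. Tightness of the Bounds

We test the results on examples that can be computed exactly.

### 6.1. Laplacian statistics

Let $v$ attain $\nu$. Its degree $\deg_z(v)$ is a diagonal entry of $\mathbf L_z$, so it is 1-Lipschitz in spectral norm, and its variance is $\nu$. Thus, for every graph and every choice of probabilities, the largest variance in case 1 lies between $\nu$ and $\nu+c(1+\nu)^{5/6}$. By the Berry–Esseen theorem, the sets $\{\deg_z(v)\le k\}$ attain Theorem 4 asymptotically.

A GCN realizes this example. Take $h(\lambda)=\lambda$, the ReLU nonlinearity and $\mathcal X=\{\mathbf e_v\}$. The output is $\deg_z(v)\mathbf e_v$, so under deletions alone $\mathbb D=\sum_{m\ni v}z_m$. With many rare deletions, this tends to a Poisson variable of mean $\nu$. That variable exceeds $\nu+\beta(u)$ with probability $e^{-(1+o(1))u}$ as $u\to\infty$, so the Bennett tail is also tight.

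With a single uncertain edge at $v$, of probability $p<1/2$, we have $P\{\mathbb D>\mathbb E\mathbb D+1/2\}=p$. The expected bound $B$ of [1] is proportional to $p$. The tail $\exp(-t^2/4B^2)$ stated there therefore fails for small $p$ without the additional hypotheses imported from [8].

### 6.2. Adjacency statistics

Let $f(z)=\sqrt{(\deg_z(v)-\mathbb E\deg_z(v))_+}$. Then
$$|f(z)-f(z')|\le\sqrt{d_v}\le\|\mathbf A_z-\mathbf A_{z'}\|.$$
As $\nu\to\infty$, the events $\{f=0\}$ and $\{f\ge\nu^{1/4}\}$ have probabilities tending to $1/2$ and $\Phi(-1)$. The largest variance in case 2 therefore has order exactly $\sqrt\nu$.

### 6.3. Matchings and graph size

Let $\mathcal E_p$ be a matching of $n$ pairs, each with probability $p$. If $(1-p)^n=1/2$, then $\|\mathbf L_z-\mathbf L\|$ equals 0 or 2 with equal probability, although $\nu\to0$. An additive constant is thus unavoidable.

If instead $p=1/2$, the standard counterexample to nonconvex concentration, $f=\sqrt{(\sum_mz_m-n/2)_+}$, is Frobenius Lipschitz and fluctuates by order $n^{1/4}$. Here $\nu=1/4$, so the matching condition in case 3 cannot be dropped.

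Finally, take $n^{n+1}$ disjoint stars with $n$ leaves, and delete each edge with probability $1/n$. Then $\nu<1$. Given two independent samples, with probability tending to one some star is intact in the first and fully deleted in the second. Their Laplacians are then at spectral distance at least $n\asymp\log N/\log\log N$. Nevertheless, each fixed 1-Lipschitz statistic has variance $O(1)$. A bound on the distance between independent samples could not have given Theorem 2.

## 7. Conclusions

Under independent edge perturbations, stability implies dimension-free concentration without convexity. Among statistics that are stable in the Laplacian, one node degree is asymptotically the worst case, both for variance and for isoperimetry. For GCNs, H1 and H2 give deviations of order $C_\sigma C_L(\sqrt{\nu u}+u)$ for $u\ge1$, plus the effect of one matching. That extra term can be taken independent of the graph for bounded responses and for linear layers. We have not determined whether its logarithm is necessary for general Lipschitz responses and nonlinearities.
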